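# Zero Tests Are the Only Obstacle: A Guard Dichotomy for Tree-like Relational Action Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

Relational action bases (RABs) let actions test universally quantified conditions on unbounded relations. The known verification procedure over-approximates these tests, so it can report errors that do not exist. We determine which tests can be verified exactly, for RABs over tree-like schemas with monotone affine numeric updates. Guards, unsafe conditions and integrity constraints are written in a query language with nested COUNT and SUM aggregates and linear integer arithmetic, which includes quantification over a relation. A query has a *zero test* if, within the constraint, it accepts some state and rejects it whenever one or more copies of a fixed pattern are added. If no query of a given set has a zero test, an exact backward search decides parameterized safety for all such RABs that use these queries and maintain the constraint. If one has a zero test, safety is undecidable, provided that query and constraint are domain independent and the constraint admits the empty memory. It is decidable whether a zero test exists. In particular, key checks and linear equations between aggregates can be verified exactly, while unbounded universal synchronization and inequalities between aggregates cannot.

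## 1 Introduction

Data-aware processes read a relational database and update a relational working memory. Their state spaces are infinite, and two approaches to their verification have emerged. The first bounds the amount of data in each state and allows rich queries [Bagheri Hariri et al. 2013]. The second leaves the memory unbounded and treats the read-only database as a parameter, but restricts what actions may ask [Deutsch et al. 2016; Calvanese et al. 2020]. In the second approach, Calvanese et al. proved safety decidable for tree-like schemas with existential guards.

Ghilardi, Gianola, Montali and Rivkin [2022] argued that realistic models also need universal guards and arithmetic, and introduced RABs to provide them. Their backward search replaces a universal guard by finitely many instances, in the tradition of monotonic abstraction [Abdulla et al. 2007; Alberti et al. 2012]. They showed that it raises no false alarm if a universal safety invariant exists. Their decidable cases are inherited from the existential setting. This leaves a basic question: *for which guards can the approximation be avoided?*

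We answer it for tree-like schemas with monotone affine numeric updates. The answer covers a guard language with nested aggregates, and is relative to an integrity constraint in the same language.

Our first contribution is a dichotomy (Theorem 1). One decidable condition, the presence of a zero test, separates decidable from undecidable sets of guards. The undecidable half assumes domain independence and a constraint that admits the empty memory. The main content is the decidable half: guards without zero tests never combine into an undecidable class, however they interact with bulk updates, arithmetic and unbounded data.

The second contribution is the procedure behind this half, an exact backward search (Theorem 2). The systems it handles need not be monotone. We show that a run can be replayed in a larger state if the added data avoid finitely many hyperplanes, and that every infinite sequence of states contains a pair where they do.

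The last contribution concerns invariants. For a class of constraints that includes keys and cardinality bounds, and in the absence of zero tests, the weakest safety invariant is a computable conjunction of universally quantified queries (Theorem 3).

The usual route to such decidability results is well-structuredness [Finkel and Schnoebelen 2001]. Finkel and Gupta [2019] decide whether a Presburger counter machine is strongly monotone, a condition that is sufficient for decidability but not necessary. Disequality guards have been handled through Hilbert's basis theorem [Müller-Olm and Seidl 2004; Goubault-Larrecq 2010], and this method has been extended to infinite data domains [Ghosh and Lasota 2024; Ghosh and Lopez 2025]. These works are the closest to ours in technique. They treat polynomial equations, and do not classify guards with quantifiers or inequalities. Elad et al. [2021] verify individual transitions against specifications involving sums.

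Three ingredients of our proofs are borrowed. Lemma 3 adapts the combination of Higman's lemma with leading monomials due to Cohen [1967] and Aschenbrenner and Hillar [2007]. Proposition 1(a) follows the analysis of Presburger tree automata [Seidl et al. 2003]. The undecidability proof adapts the classical simulation of zero tests by resets and one final check [Araki and Kasami 1976].

## 2 The Need of Exact Guards

**Keys and fresh objects.** An action may insert a row only if no row has the same key. Instantiating this guard amounts to letting the system forget rows. The abstraction can then issue an identifier twice, which produces a false alarm in Example 3.

**Universal synchronization.** An order may be shipped only when all its items are validated, as in proclets [Fahland 2019]. This guard has the same syntactic form as a key check, yet it leads to undecidability. A classification must therefore take integrity constraints into account.

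**Conservation laws.** Many requirements equate two totals, so their violation is a disequality between aggregates. Disequalities lie outside the usual monotonicity arguments. If a system can increment $y$ and test $x\ne y$, none of the states $(x,y)=(n,0)$ simulates another action by action.

## 3 Preliminaries

We write $\bar z$ for a tuple, and LIA for linear integer arithmetic. We use three classical facts.

**(F1)** LIA with congruences has effective quantifier elimination. Its definable subsets of $\mathbb Z^d$ are, effectively, the semilinear sets [Ginsburg and Spanier 1966]. They are effectively closed under union, sum, definable images and passage to the generated monoid.

**(F2)** Consider finite trees of bounded height with linearly ordered siblings. Label each node by a pair in $F\times\mathbb N^d$, with $F$ finite. In every infinite sequence of such trees, some tree maps injectively into a later one so that the root, parents, sibling order and $F$-labels are preserved, and no numeric label decreases. This follows by induction on the height from the lemma of Higman [1952].

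**(F3)** Halting is undecidable for two-counter machines that start with empty counters and empty them before halting [Minsky 1967].

## 4 Tree-like Relational Action Bases

### 4.1 Schemas and Queries

**Definition 1.** A *(tree-like) schema* is a finite rooted tree of sorts with the following symbols.

- The root sort has a single element $\star$, which carries the global variables. Every other sort has a function $\mathit{up}$ to its parent sort.
- Each sort is *static* or a *memory* sort. The root is a memory sort. The parent of a static sort is static or the root.
- Each sort has finitely many unary predicates, called *flags*. Each non-root memory sort has a distinguished flag $\mathit{live}$.
- Each memory sort has finitely many functions into $\mathbb N$, called *quantities*.
- A static child of the root sort may carry a linear order.
- There are finitely many constant symbols, called *registers*.

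A *state* is a finite structure for the schema, in which sorts may be empty. It is a tree under $\mathit{up}$. A *subtree* of a state contains $\star$ and the register values, is closed under $\mathit{up}$, and inherits all other data. A state is *blank* if all memory flags are false and all quantities are $0$.

Static sorts form the read-only database, with $\mathit{up}$ as foreign key. An ordered sort models values, such as timestamps, that are only compared. A memory sort is a relation with one reference column and any number of Boolean and numeric columns. Some restriction of this kind is needed: with two independent reference columns, safety is undecidable even without universal guards [Lasota 2016].

Fix parameter variables $\bar z$. A *name* is a term built by $\mathit{up}$ from $\star$, a register or a parameter. An element is *named* if a name denotes it. A *selection* $\alpha(y,\bar z)$ is a quantifier-free formula over equality, flags and orders, whose terms are names, $y$ and the ancestors of $y$.

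**Definition 2.** The *aggregates* $t(y)$ at a sort are given by

$$t ::= c \mid q(y)\mid [\alpha(y,\bar z)]\mid t+t\mid -t\mid t \bmod c'\mid \textsf{if } t\ge0 \textsf{ then } t \textsf{ else } t\;\Big|\sum_{w:\ \mathit{up}(w)=y,\ \alpha(w,\bar z)} t(w).$$

Here $c\in\mathbb Z$, $c'\geq1$, $q$ is a quantity, $[\alpha]$ is $1$ if $\alpha$ holds and $0$ otherwise, and $w$ ranges over one child sort. An aggregate is *linear* if it uses neither mod nor if. It is *positive* if it also has no minus sign and no negative constant. A *query* $\varphi(\bar z)$ has the form $t(\star)\ge 0$. A *constraint* is a query without parameters.

Nested sums express COUNT and SUM over a relation or a group, and the value $q(\nu)$ at a name $\nu$. By (F1), every LIA formula applied to aggregates at $\star$ is equivalent to a query. In particular, queries are closed under Boolean operations. A universal guard $\forall k\,\neg\beta(k,\bar z)$, with $\beta$ a selection, is the query saying that a count is zero.

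Two things cannot be expressed. Queries do not compare two quantified elements by order. Nor do they compare a quantity of a quantified row with a global quantity. The latter would make satisfiability undecidable, since "all rows have value $x$, there are $y$ rows, and their sum is $z$" defines multiplication.

A query is *domain independent* if its truth value is unchanged on passing to any subtree that contains the parameters and all live elements.

**Example 1.** A shop has a static sort Customer and two memory sorts below it. Account has a flag $\mathit{unused}$ and quantities $\mathit{charged}$ and $\mathit{refunded}$. Item has a quantity $\mathit{price}$. The constraint $I_{\rm key}$ says that no customer has two live accounts.

### 4.2 Transitions

An *action* has parameters $\bar z$, numeric inputs $\bar d$, a query $\gamma(\bar z)$ called its *guard*, and simultaneous effects of four kinds.

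1. For a memory flag $f$, set $f(y):=\alpha(y,\bar z)$ for all $y$.
2. For a non-root memory sort, set $\mathit{up}(y):=\textsf{case}\{\alpha_1:\nu_1;\dots;\alpha_r:\nu_r;\ \textsf{else}:\mathit{up}(y)\}$ for all $y$.
3. For a register $x$, set $x:=\nu$.
4. For a quantity $q$, set $q(\nu):=t(\star)+\lambda(\bar d)$, where $t$ is a positive aggregate and $\lambda$ is an affine form with integer coefficients.

The $\alpha$'s are selections and the $\nu$'s are names. If two assignments address the same cell, the first prevails. Data not mentioned stay unchanged.

An action is executed by choosing elements for $\bar z$ and natural numbers for $\bar d$. It is enabled if the guard holds and no right-hand side of kind 4 is negative. Numeric updates are thus monotone in the stored data, but withdrawals such as $q(z):=q(z)-d$ are allowed.

**Definition 3.** A *tree-like RAB* $\mathcal S$ consists of a schema, an initial constraint $\iota$ and finitely many actions.

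Compared with Ghilardi et al. [2022], we restrict the schema and the arithmetic, and we add aggregates and references between memory relations. From now on all RABs are tree-like.

**Example 2.** The shop starts blank and has three actions.

- $\mathit{open}(c,a)$ requires that $a$ is not live and that $\forall k{:}\mathrm{Account}\ \neg(\mathit{live}(k)\wedge \mathit{up}(k)=c)$. It makes $a$ a live, unused account of $c$ with zero quantities.
- $\mathit{buy}(a,i;d)$ requires that $a$ is live and $i$ is not. It makes $i$ a live item of $\mathit{up}(a)$ with price $d$, adds $d$ to $\mathit{charged}(a)$, and clears $\mathit{unused}(a)$.
- $\mathit{cancel}(a)$ requires that $a$ is live. It deletes all live items of $\mathit{up}(a)$ and adds their total price to $\mathit{refunded}(a)$.

## 5 Parameterized Safety Verification

Given a query $\upsilon(\bar z)$, a state is *unsafe* if it satisfies $\upsilon$ for some $\bar z$. The *safety problem* $(\mathcal S,\upsilon)$ asks whether no unsafe state is reachable from a state satisfying $\iota$. It thus ranges over all databases and memory sizes allowed by $\iota$.

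**Example 3.** In the shop, no customer ever has both a live item and an unused live account. The procedure of Ghilardi et al., applied without the quantities, nevertheless reports the trace *open, buy, open*. The guard of the second *open* is never instantiated on the first account.

A second property says that, for each live account $a$, $\mathit{charged}(a)-\mathit{refunded}(a)$ is the total price of the live items of $\mathit{up}(a)$. Both properties depend on the exact meaning of the universal guard.

**Zero tests.** An *extension* $A\le B$ is a pair of states such that $A$ arises from a subtree of $B$ by possibly lowering quantities. Elements of $A$ are *old* and the other elements are *new*. For $n\ge0$, the state $B_n$ adds the difference to $A$ exactly $n$ times:

- Each new element $w$ has $n$ copies, with the flags and quantities of $w$.
- The parent of the $i$-th copy is $\mathit{up}(w)$ if this is old, and the $i$-th copy of $\mathit{up}(w)$ otherwise.
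- In an ordered sort, the copies of $w$ are consecutive and take the place of $w$.
- An old element $y$ has quantities $q^A(y)+n\,(q^B(y)-q^A(y))$.

So $B_0=A$, $B_1=B$, and $(B_r)_n\cong B_{rn}$ over $A$.

**Definition 4.** A *zero test from $\varphi$ to $\psi$* is an extension $A\le B$, with old parameters $\bar z$, such that $A\models\varphi(\bar z)$ and $B_n\models\psi(\bar z)$ for all $n\ge1$. A query $\gamma$ is *harmless under* a constraint $I$ if there is no zero test from $I\wedge\gamma$ to $I\wedge\neg\gamma$.

Fix a schema $\Sigma$, a constraint $I$ and a finite set $\Gamma$ of queries over $\Sigma$. Let $\mathcal C(I,\Gamma)$ be the class of safety problems $(\mathcal S,\upsilon)$ such that:

- (i) the schema of $\mathcal S$ extends $\Sigma$, possibly by further sorts, flags, quantities and registers;
- (ii) the guards and $\upsilon$ are built with $\wedge$ and $\vee$ from selections on names and from queries of $\Gamma$ applied to names;
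- (iii) every reachable state satisfies $I$.

**Theorem 1 (Dichotomy).** *For tree-like RABs the following hold.*

*(a) It is decidable whether a query is harmless under a constraint.*

*(b) If all queries of $\Gamma$ are harmless under $I$, then safety is decidable on $\mathcal C(I,\Gamma)$, uniformly in $\Sigma$, $I$ and $\Gamma$.*

*(c) Suppose that some $\gamma\in\Gamma$ is not harmless under $I$, that $\gamma$ and $I$ are domain independent, and that $I$ holds in all blank states. Then safety is undecidable on $\mathcal C(I,\Gamma)$, even if $\gamma$ is tested only once, at the end of a run.*

Condition (iii) is a promise on the input. It is vacuous when $I$ is true, and Section 6 shows how to check it.

**Safety verification procedure.** The procedure rests on two effective operations.

**Proposition 1.** *(a) Satisfiability of queries is decidable.*

*(b) For an action $a(\bar z)$ and a query $\varphi(\bar u)$, one can compute a query $\mathit{Pre}(a,\varphi)(\bar z,\bar u)$ that holds exactly when, for some inputs, $a(\bar z)$ is enabled and leads to a state satisfying $\varphi(\bar u)$.*

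For a tuple $\bar u$ of variables, let $\upsilon[\bar u]$ be the disjunction of $\upsilon(\bar z)$ over all $\bar z$ drawn from $\bar u$. Let $\mathit{Pre}_{\bar u}(\varphi)$ be the disjunction of $\mathit{Pre}(a,\varphi)$ over all actions and all $\bar z$ drawn from $\bar u$. Let $\kappa$ bound the number of parameters of $\upsilon$ and of each action.

> **Algorithm 1:** $\mathsf{EReach}(\mathcal S,I,\upsilon)$
>
> For $n=0,1,2,\dots$:
>
> 1. For every tuple $\bar u$ of at most $\kappa(n+1)$ variables, up to renaming, compute
> $$P_n:=\mathit{Pre}_{\bar u}^{\,n}(\upsilon[\bar u]),\qquad D_n:=\bigvee_{s<n}\mathit{Pre}_{\bar u}^{\,s}(\upsilon[\bar u]\vee\neg I).$$
> 2. If $\iota\wedge P_n$ is satisfiable for some $\bar u$, return UNSAFE.
> 3. If $P_n\wedge\neg D_n$ is unsatisfiable for every $\bar u$, return SAFE.

Guards are never approximated. Instantiation affects only the fixpoint test, where it can delay an answer but cannot falsify it.

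**Meta-properties.** Let $U$ be a set of elements of a state $A$. A *$U$-run* takes all action parameters from $U$. A state is *$U$-unsafe* if it satisfies $\upsilon$ with parameters from $U$. The pair $(A,U)$ has *rank $n$* if:

- some $U$-run of length $n$ from $A$ ends in a $U$-unsafe state, and
- every shorter $U$-run from $A$ ends in a state that satisfies $I$ and is not $U$-unsafe.

Line 3 tests whether no pair has rank $n$. The central result is the following.

**Proposition 2.** *Suppose that all guards are harmless under $I$, and that there is no zero test from $\upsilon$ to $I\wedge\neg\upsilon$. Then ranks are bounded.*

*Proof sketch.* We measure an extension $A\le B$ by an integer vector $\delta$. Fix a run from $A$ and apply its effects to $B$. If $\delta$ is divisible by a fixed modulus and avoids finitely many hyperplanes, then at every step no relevant query distinguishes one copy of the added data from $n\ge1$ copies (Lemma 2). A guard that failed along the way would thus have a zero test. Every infinite sequence of states contains such an extension (Lemma 3). Unbounded ranks would therefore let a pair of higher rank replay the run of a pair of lower rank. The full proof is in the Appendix. ∎

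**Theorem 2.** *$\mathsf{EReach}$ is effective and its UNSAFE answers are correct. Its SAFE answers are correct if every run from an initial state that violates $I$ also contains an unsafe state. It terminates under the hypotheses of Proposition 2.*

## 6 Safety Invariants

By Proposition 1, one can decide whether $I$ holds initially and is preserved by every action, which suffices for (iii). For many constraints, (iii) can be decided even when $I$ is not inductive.

**Definition 5.** A constraint $I$ is *closed* if there is no zero test from $\neg I$ to $I$. It is *hereditary* if it mentions no quantity and passes from a state to its subtrees.

Closedness is decidable by Lemma 1 in the Appendix. Hereditary constraints are closed, since $B\models I$ implies $A\models I$. They include keys, disjointness constraints and upper bounds on cardinalities.

**Theorem 3.** *Let $I$ be closed, and let $\upsilon$ and all guards of $\mathcal S$ be harmless under $I$. One can compute a finite conjunction $J$ of sentences $\forall\bar u\,\psi(\bar u)$, with $\psi$ a query, that holds in exactly those states from which no run violates $I$ or reaches an unsafe state.*

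*Hence it is decidable, without any promise, whether $\mathcal S$ both maintains $I$ and is safe. If so, $J$ is an inductive invariant that proves it.*

Ghilardi et al. assume a universal invariant and deduce that no false alarm occurs. Under the hypotheses of Theorem 3, an invariant exists for every correct system, provided that queries may appear under the universal quantifiers.

## 7 Classifying Practical Guards

For universal guards without arithmetic, the criterion takes a simple form. A *counterexample* to $\forall k\,\neg\beta(k,\bar z)$ is an element satisfying $\beta$.

**Corollary 1.** *Let $I$ be hereditary and let $\beta$ be a selection. The guard $\forall k\,\neg\beta(k,\bar z)$ is harmless under $I$ if and only if the number of counterexamples is bounded over all states satisfying $I$ and all $\bar z$ for which no counterexample is named.*

**Corollary 2.** *Let $t$ be a linear and $t'$ a positive aggregate at $\star$. The queries $t\ne0$, $t\equiv r \pmod c$ and $t'\ge r$ are harmless under every constraint. For tree-like RABs whose guards are built with $\wedge$ and $\vee$ from these and from selections on names, every property $\forall\bar z\,(\alpha(\bar z)\to t=0)$, with $\alpha$ a selection, is decidable.*

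Theorem 3 with $I_{\rm key}$ therefore decides both properties of Example 3. The table lists further instances of Theorem 1, with $b$ a fixed number. Quantifiers and counts range over live rows.

| Guard or unsafe query | Constraint | Safety |
|---|---|---|
| No row refers to $x$ | At most one row per value | decidable |
| No row refers to $x$ | None | undecidable |
| No item of order $x$ is pending | At most $b$ pending items per order | decidable |
| No item of order $x$ is pending | None | undecidable |
| Any domain independent query without quantities | At most $b$ rows in total | decidable |
| $\mathrm{SUM}(R.q)\ne\mathrm{SUM}(R'.q')$ | None | decidable |
| $\mathrm{COUNT}(R)>\mathrm{COUNT}(R')$ | None | undecidable |

In each undecidable case, an extension by one row is a zero test. In the fifth case, the constraint forbids new live rows in a zero test, so domain independence rules one out. For tree-like schemas, bounded states and existential guards are thus two instances of the same criterion.

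## 8 Conclusions

For tree-like RABs with monotone affine numeric updates, zero tests are the only way in which our guards can make safety undecidable, and their presence can be detected. In their absence, backward search can be made exact and terminating.

We give no upper complexity bound and have not implemented the procedure. The decidable classes contain reset nets, so they are Ackermann-hard [Schnoebelen 2010]. The classification remains open for guards that compare two quantified elements by order, and for real-valued quantities.

## A Appendix

### A.1 Results from Section 4

**Proof of Proposition 1(a).** There are finitely many names. Ignoring quantities, there are therefore finitely many possibilities for the subtree of named elements. Fix one.

Each named element forms a *kind* of its own. The kind of an unnamed element $y$ consists of:

- its nearest named ancestor;
- the sorts and flags on the path from there down to $y$;
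- if the first unnamed element of this path has an ordered sort, its position among the named elements of that sort.

There are finitely many kinds, and the kind of $y$ determines all selections at $y$. The children of $y$ are its named children, together with an arbitrary finite family of unnamed children whose kinds extend that of $y$. What lies below different children can be chosen independently.

For a kind $\theta$, let $V_\theta$ be the set of value vectors that the subterms of the query can take at an element of kind $\theta$. We compute $V_\theta$ from the leaf sorts upward. A child of kind $\theta'$ contributes to the sums at its parent through a fixed linear image of $V_{\theta'}$. The vector of these sums therefore ranges over the sum of the images for the named children, plus the monoid generated by the images for the unnamed kinds. All other subterms are LIA-definable functions of this vector and of the quantities of the parent. By (F1), each $V_\theta$ is effectively semilinear. The set for $\star$ decides satisfiability. ∎

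**Proof of Proposition 1(b).** Take names over $\bar z$, $\bar u$ and the registers, evaluated before the step. Primes refer to the state after the step. Substituting the effects of kinds 1–3 turns each primed selection into an unprimed one.

The named elements are closed under both $\mathit{up}$ and $\mathit{up}'$. Hence the children of an unnamed element after the step are unnamed, and they are exactly its former children $w$ with $\mathit{up}'(w)=\mathit{up}(w)$. Quantities of unnamed elements do not change. So each aggregate $t$ has a computable translation $t^{\rm out}$ with $t'(y)=t^{\rm out}(y)$ for all unnamed $y$.

For a name $\nu$, we express $t'(\nu)$ as an LIA-definable function of $\bar d$ and of unprimed aggregates at $\star$, by induction on $t$. A quantity $q'(\nu)$ is either $q(\nu)$ or a right-hand side of kind 4, according to equalities between names. A sum with filter $\alpha$ and summand $t_1$ splits into two parts.

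- The unnamed children contribute the sum of $t_1^{\rm out}(w)$ over all unnamed $w$ with $\mathit{up}'(w)=\nu$ and $\alpha'(w)$. This is an aggregate at $\star$.
- The named children contribute $t_1'(\mu)$ for each name $\mu$ of the child sort that satisfies $\mathit{up}'(\mu)=\nu$ and $\alpha'(\mu)$, and whose value differs from those of all earlier names in a fixed list.

The remaining cases are immediate. Finally, conjoin the guard and the non-negativity conditions, and eliminate $\exists\bar d\ge0$ by (F1). ∎

### A.2 Results from Section 5

We repeatedly use the following observation. If the parameters are old, then all names denote old elements. Every selection and aggregate therefore has the same value at a copy of a new element $w$ in $B_n$ as at $w$ in $B$.

#### Detecting zero tests

**Lemma 1.** *It is decidable whether there is a zero test from $\varphi$ to $\psi$. The queries harmless under $I$ include the selections on names and are closed under $\wedge$ and $\vee$.*

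*Proof.* Let $m\geq1$ be a common multiple of all moduli involved. Encode $A\le B$ as one state, with an extra flag $\mathit{old}$ and an extra quantity $q^+$ for each $q$. At old elements, $q$ stores $q^A$ and $q^+$ stores $q^B-q^A$. At new elements, $q$ stores $q^B$. Being such an encoding with old parameters is a query. So is "$\varphi$ holds in $A$", obtained by restricting all sums to old elements.

For each aggregate $t$ we define aggregates $(t^\circ,t^+)$ such that, at every old element, $t$ has value $t^\circ+mn\,t^+$ in $B_{mn}$ for all large $n$.

- For constants and selections, take $(t,0)$. For a quantity, take $(q,q^+)$.
- Treat $+$ and $-$ componentwise.
- For $t\bmod c$, take $(t^\circ\bmod c,\ 0)$.
- For $\sum_\alpha t$, take $\big(\sum_{\alpha\wedge \mathit{old}}t^\circ,\ \sum_{\alpha\wedge \mathit{old}}t^++\sum_{\alpha\wedge\neg \mathit{old}}t\big)$.
- For a conditional with test $t\ge0$, choose between the pairs of its branches by the condition $t^+>0\vee(t^+=0\wedge t^\circ\ge0)$.

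Thus the truth value of $\psi$ in $B_{mn}$ is eventually constant, and its limit is a query on the encoding.

A zero test exists if and only if, for some encoding, $\varphi$ holds in $A$ and the limit of $\psi$ is true. Indeed, if $\psi$ holds in $B_{mn}$ for all $n\ge N\geq 1$, then $A\le B_{mN}$ is a zero test. The converse is immediate. Proposition 1(a) decides this condition.

A selection on names has the same value in all $B_n$, including $B_0$. A zero test for $\gamma_1\vee\gamma_2$ is one for a disjunct that holds in $A$. Given a zero test for $\gamma_1\wedge\gamma_2$, some $\gamma_i$ has limit false, and then $A\le B_{mN}$ is a zero test for $\gamma_i$ when $N$ is large. ∎

This proves Theorem 1(a).

#### Generic embeddings

Fix $\mathcal S$, $I$ and $\upsilon$. Let $\Phi$ be the finite set of aggregates that occur as subterms in $I$, $\upsilon$, the guards and the effects. Let $m\ge1$ be a common multiple of their moduli.

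The *colour* of an element records its sort, its flags and the flags of all its ancestors. A *variant* of $t\in\Phi$ replaces each occurrence of a selection, including the filters of sums, by membership in some set of colours. There are finitely many colours and variants, and variants have no parameters.

The *weight* $\mathrm{wt}(w)$ of an element is an integer vector. It has one coordinate for each variant $\hat t$ and colour $\pi$ of the same sort. This coordinate is the sum of $\hat t(y)$ over all $y$ of colour $\pi$ at or below $w$.

Equip states with a linear order on the children of each element, agreeing with the given order on each ordered sort. An *embedding* $h:A\to B$ is an injection that preserves sorts, parents, flag values, registers and sibling order, and decreases no quantity. It exhibits $B$ as an extension of $A$.

An element of $A$ with $r$ children has $r+1$ *gaps*: before, between and after these children. Each new element *belongs to* the gap in which its topmost new ancestor, possibly itself, lies. The integer vector $\delta(h)$ lists:

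- for each gap, the total weight in $B$ of the topmost new elements lying in it;
- for each old $y$ and each quantity $q$, the difference $q^B(y)-q^A(y)$.

The index set of $\delta(h)$ depends only on $A$.

Call $h$ *$K$-generic* if $\delta(h)\equiv0\pmod m$ and every linear form $\ell$ with integer coefficients in $[-K,K]$ satisfies

$$\ell(\delta(h))=0\quad\text{or}\quad|\ell(\delta(h))|>K.$$

A $K$-generic embedding is also $K'$-generic for all $K'\le K$.

**Lemma 2.** *For every run $A=A^0,\dots,A^r$ there is a $K$ with the following property. Let $h:A\to B$ be $K$-generic. Obtain $B=B^0,\dots,B^r$ by applying the same effects with the same parameters and inputs, ignoring the guards. Then these states are defined and $A^s\le B^s$ for all $s$. Moreover, for each $s$ and all old parameters, each of $I$, $\upsilon$ and the guards has the same truth value in all $(B^s)_n$ with $n\ge1$.*

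*Proof.* Suppose $A^s\le B^s$. Names and selections at old elements agree in the two states. Positive aggregates at old elements are at least as large in $B^s$ as in $A^s$. So the next effect is defined on $B^s$, and $A^{s+1}\le B^{s+1}$.

Below, *fixed* means independent of $B$ and $h$. We write $\delta$ for $\delta(h)$.

*Step 1: new elements.* The *class* of a new element is its gap together with its colour in $B^0$. We claim that, for each $s$, the class of $y$ determines the following in a fixed way:

1. the flags of $y$ in $B^s$;
2. whether an effect of kind 2 has so far assigned a name as parent of $y$, and if so its current parent, which is old;
3. the truth in $B^s$ of each selection at $y$ with given old parameters.

Items 1 and 2 are clear for $s=0$. They follow for $s+1$ from the three items for $s$.

It remains to derive item 3 from items 1 and 2. The class of $y$ determines the classes of its new ancestors in $B^0$. In $B^s$, the path upward from $y$ passes through some of these ancestors, reaches an old element determined by their classes, and then continues as in $A^s$. So all flags on this path are determined. No new element equals a name. A new element of an ordered sort is a child of $\star$, so its gap determines its comparisons with names. This proves the claim.

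No effect assigns a new element as parent or changes a quantity of a new element. So the children of a new element in $B^s$ are its original children that have not been reassigned. Within a given gap, this is a condition on colours, and so is every selection.

Consequently, for each $t\in\Phi$, time $s$, tuple of old parameters and gap $g$, there is a fixed variant $\hat t_g$ with the following property. At every new element of the right sort belonging to $g$, the value of $t$ in $B^s$ equals the value of $\hat t_g$ in $B^0$.

Now consider a sum $\sum_\alpha t$ at an old element of $B^s$. The new children that satisfy $\alpha$ make up a fixed set of classes $(g,\pi)$. The class $(g,\pi)$ contributes the coordinate of $\delta$ indexed by $g$, $\hat t_g$ and $\pi$. Hence:

$(\ast)$ *the contribution of new children to a sum at an old element is a fixed integer linear form in $\delta$.*

*Step 2: quantities.* At each old element, the difference of a quantity between $B^s$ and $A^s$ is a fixed integer linear form in $\delta$. For $s=0$ it is a coordinate of $\delta$. Assume the claim at time $s$. By $(\ast)$ and structural induction, it extends to all positive aggregates of $\Phi$. The inputs are the same on both sides, so the claim holds at time $s+1$.

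*Step 3: all aggregates.* Fix $t\in\Phi$, a time $s$, an old element $y$ and old parameters. We show that there is a $K$ such that, for every $K$-generic $h$, the value of $t$ at $y$ in $(B^s)_n$ is

$$v+n\,\ell(\delta)\qquad\text{for all } n\ge1.$$

Here the integer $v$ and the integer linear form $\ell$ may depend on $h$, but $v$ and the coefficients of $\ell$ lie in $[-K,K]$. We use induction on $t$, enlarging $K$ as needed.

- Constants and selections have $\ell=0$. Quantities are covered by Step 2.
- The cases $+$ and $-$ are immediate.
- In a sum, at most $|A|$ old children contribute, each as the induction hypothesis describes. The new children contribute $n$ times the form in $(\ast)$.
- Since $m$ divides $\ell(\delta)$, we have $(v+n\,\ell(\delta))\bmod c=v\bmod c$.
- In a test $v+n\,\ell(\delta)\ge0$, genericity gives $\ell(\delta)=0$ or $|\ell(\delta)|>|v|$. The outcome is thus the same for all $n\ge1$, and a conditional always takes the same branch.

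The last case also shows that a query $t(\star)\ge0$ has the same truth value for all $n\ge1$. There are finitely many choices of $t$, $s$, $y$ and parameters, so one $K$ serves for all. ∎

The number $K$ depends on the run, and hence on $A$. This is why the next lemma chooses $i$ before $K$.

**Lemma 3.** *Let $A_0,A_1,\dots$ be states with sibling orders and subsets $U_i\subseteq A_i$. There is an $i$ such that, for every $K$, there are $j>i$ and a $K$-generic embedding $A_i\to A_j$ that maps $U_i$ into $U_j$.*

*Proof.* Decorate each element $y$ with an integer vector $\mathrm{dec}(y)$ of fixed length. It lists the quantities of $y$ padded with zeros, the weight $\mathrm{wt}(y)$, the total weight $\mathrm{left}(y)$ of its earlier siblings, and the total weight $\mathrm{below}(y)$ of its children.

Let $h$ be an embedding of $A_i$, and let $y\in A_i$ have children $w_1,\dots,w_r$. The weights in its first, intermediate and last gaps are

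$$\mathrm{left}(hw_1),\qquad \mathrm{left}(hw_{s+1})-\mathrm{left}(hw_s)-\mathrm{wt}(hw_s),\qquad \mathrm{below}(hy)-\mathrm{left}(hw_r)-\mathrm{wt}(hw_r).$$

If $r=0$, the only gap has weight $\mathrm{below}(hy)$. These expressions are linear in $\mathrm{dec}\circ h$ and vanish when $h$ is the identity. Writing $\mathrm{dec}_i$ for the decoration of $A_i$, we obtain an integer linear map $L_i$ with

$$\delta(h)=L_i(\mathrm{dec}\circ h-\mathrm{dec}_i).$$

Call an embedding $A_i\to A_j$ *admissible* if it maps $U_i$ into $U_j$ and preserves decorations modulo $m$. Admissible embeddings are closed under composition and satisfy $\delta(h)\equiv0\pmod m$.

Suppose the lemma fails. Then each $i$ has a $K_i$ such that no admissible embedding of $A_i$ into a later state is $K_i$-generic.

Take a variable $X_{y,e}$ for each $y\in A_i$ and each coordinate $e$ of the decoration. Call a rational polynomial $Q$ in these variables a *separator for $i$* if:

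- $Q(\mathrm{dec}_i)\ne0$, and
- $Q(\mathrm{dec}\circ h)=0$ for every admissible embedding $h$ of $A_i$ into a later state.

A separator exists, namely

$$\prod_{\ell}\ \prod_{0<|b|\le K_i}\Big(\ell\big(L_i(X-\mathrm{dec}_i)\big)-b\Big),$$

where $b$ ranges over integers and $\ell$ over the forms with integer coefficients in $[-K_i,K_i]$.

Order the variables by the preorder traversal of $A_i$, and then by $e$. Order monomials lexicographically. This is a well-order compatible with multiplication. Choose a separator $Q_i$ whose leading monomial $M_i$ is least.

An embedding $g$ renames $X_{y,e}$ to $X_{gy,e}$. It preserves the order of variables, so the leading monomial of $gQ_i$ is $gM_i$.

Now apply (F2). The finite label of $y\in A_i$ records its sort, its flags, the registers that hold it, its membership in $U_i$, and $\mathrm{dec}(y)$ modulo $m$. The numeric label records its quantities and the exponents of its variables in $M_i$. We obtain $i<j$ and an admissible $g:A_i\to A_j$ such that $gM_i$ divides $M_j$. Put

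$$Q:=Q_j-c\cdot\frac{M_j}{gM_i}\cdot gQ_i,$$

with $c\in\mathbb Q$ chosen to cancel the leading term.

We have $(gQ_i)(\mathrm{dec}_j)=Q_i(\mathrm{dec}\circ g)=0$. Hence $Q(\mathrm{dec}_j)=Q_j(\mathrm{dec}_j)\ne0$.

Let $h$ be an admissible embedding of $A_j$ into a later state. Then $Q_j(\mathrm{dec}\circ h)=0$, and $(gQ_i)(\mathrm{dec}\circ h)=Q_i(\mathrm{dec}\circ h\circ g)=0$. Hence $Q(\mathrm{dec}\circ h)=0$.

So $Q$ is a separator for $j$ with leading monomial smaller than $M_j$, a contradiction. ∎

#### Termination and correctness

Ranks have two elementary properties.

- **(R1)** If $(A,U)$ has rank $n+1$ and $A'$ is the second state of a witnessing run, then $(A',U)$ has rank $n$. So the ranks that occur form an initial segment of $\mathbb N$.
- **(R2)** A pair of rank $n$ keeps its rank when $U$ is cut down to the at most $\kappa(n+1)$ elements used by a witnessing run and by $\upsilon$. So the test in Line 3 succeeds exactly when no pair has rank $n$.

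**Proof of Proposition 2.** Suppose that ranks are unbounded. By (R1), for each $n$ there is a pair $(A_n,U_n)$ of rank $n$. Fix sibling orders and take $i$ from Lemma 3. Take a run $A^0,\dots,A^i$ witnessing the rank of $(A_i,U_i)$, and let $K$ be given by Lemma 2.

There are $j>i$ and a $K$-generic embedding $A_i\to A_j$ that maps $U_i$ into $U_j$. Let $B^0=A_j,B^1,\dots,B^i$ be as in Lemma 2. We show by induction on $s\le i$ that $B^0,\dots,B^s$ is a $U_j$-run.

Assume this for some $s<i$, and let $\gamma$ be the guard of the next step. Since $s<i$, we have $A^s\models I\wedge\gamma$. Since $s<j$, we have $B^s\models I$. If $\gamma$ failed in $B^s$, Lemma 2 would give $(B^s)_n\models I\wedge\neg\gamma$ for all $n\ge1$. This contradicts harmlessness. So $\gamma$ holds in $B^s$ and the run continues.

At the end, $A^i\models\upsilon(\bar z)$ for some $\bar z$ from $U_i$. Since $i<j$, we have $B^i\models I\wedge\neg\upsilon(\bar z)$. By Lemma 2, the same holds in every $(B^i)_n$ with $n\ge1$. This is a zero test from $\upsilon$ to $I\wedge\neg\upsilon$, a contradiction. ∎

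**Proof of Theorem 2.** Effectiveness follows from Proposition 1. Preimages are exact, so the test in Line 2 succeeds exactly when some run of length $n$ leads from an initial state to an unsafe state.

Suppose that $\mathcal S$ is unsafe and that the assumption on $I$ holds. Take a shortest run from an initial state $A$ to an unsafe state, of length $N$. Every shorter run from $A$ contains no unsafe state, and therefore stays within $I$. So $A$, with all its elements as $U$, has rank $N$. By (R1) and (R2), the algorithm does not return SAFE at any stage $n\le N$. It returns UNSAFE at stage $N$.

Termination follows from Proposition 2 and (R2). ∎

**Proof of Theorem 1(b).** Taking reducts to $\Sigma$ commutes with forming $B_n$. A query of $\Gamma$ applied to names therefore remains harmless in an extended schema. By Lemma 1, the guards and $\upsilon$ are harmless under $I$.

Run $\mathsf{EReach}(\mathcal S,I,\upsilon\wedge I)$. A zero test from $\upsilon\wedge I$ to $I\wedge\neg(\upsilon\wedge I)$ would contradict the harmlessness of $\upsilon$. By (iii), $\upsilon$ and $\upsilon\wedge I$ agree on reachable states, and no run from an initial state violates $I$. Theorem 2 gives termination and correctness. ∎

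#### Undecidability

**Proof of Theorem 1(c).** Let $A\le B$, with parameters $\bar z$, be a zero test from $I\wedge\gamma$ to $I\wedge\neg\gamma$. Let $W$ be its set of new elements. Given a machine $\mathcal M$ as in (F3), we build a RAB that stores a copy of $B_n$ and can increment and decrement $n$.

Extend $\Sigma$ by:

- root flags for the control states of $\mathcal M$, and root quantities $c_1,c_2$;
- a register $r_y$ for each non-root $y\in A$, where we also write $r_\star=\star$;
- below each non-root sort of $\Sigma$, a memory sort of *tickets*, with a flag $\mathit{spent}$ and a flag $\mathit{tag}_w$ for each $w\in W$ of that sort.

The initial states are the blank states. To *claim* an element $e$, an action chooses an unspent ticket with parent $e$ and marks all tickets with parent $e$ as spent. No element can be claimed twice. We use three operations.

*Start* is enabled when no control flag is set. It claims distinct elements for the non-root elements of $A$ and stores them in the registers $r_y$. It checks that the static ones have the parents, flags and order prescribed by $A$. It writes the prescribed data to the memory ones, to $\star$ and to the registers of $\Sigma$. It then enters the initial state of $\mathcal M$.

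*Inc* claims distinct elements $e_w$ for $w\in W$, and sets $\mathit{tag}_w$ on the ticket chosen for $e_w$. It checks that the static ones have the parents, flags and positions relative to the $r_y$ prescribed by $B$. It writes the prescribed data to the memory ones. It adds $q^B(y)-q^A(y)$ to $q(r_y)$ for all old $y$ and all $q$.

*Dec* chooses, for each $w\in W$, a ticket with $\mathit{tag}_w$. Writing $e_w$ for the parent of this ticket, it requires $\mathit{up}(e_w)=e_{\mathit{up}(w)}$ whenever $\mathit{up}(w)\in W$. It removes these tags, clears $\mathit{live}$ on the memory elements among the $e_w$, and subtracts the same differences.

All their guards are selections. Simulate the instructions of $\mathcal M$ as follows:

- an increment by $c_i:=c_i+1$ together with *Inc*;
- a decrement by $c_i:=c_i-1$ together with *Dec*;
- a successful zero test by $c_i:=0$.

Let $n$ be the number of *Inc* steps minus the number of *Dec* steps. Then $n-c_1-c_2$ is the total amount discarded by resets. In particular, *Dec* occurs only when $n\ge1$.

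After *Start*, the following invariant holds in the $\Sigma$-reduct. The elements $r_y$ and the elements with a tagged ticket form a subtree that contains all live elements. This subtree is isomorphic to $B_n$, except possibly for the order between new elements.

*Inc* preserves the invariant because it claims elements never used before. For *Dec*, note that an element tagged $v\in W$ has exactly one child tagged $w$ for each child $w$ of $v$. So *Dec* removes exactly one whole copy of each maximal tree of $W$. These copies may come from different *Inc* steps. This does not matter, since all copies of one tree are isomorphic over $A$.

No query with old parameters sees the order between two new elements. By domain independence, $I$ therefore holds at all times after *Start*. It also holds in blank states, so the system maintains $I$. Likewise, $\gamma(r_{\bar z})$ holds exactly when $n=0$.

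Let $\upsilon$ say that $\mathcal M$ has halted and that $\gamma(r_{\bar z})$ holds. The resulting problem lies in $\mathcal C(I,\Gamma)$.

If an unsafe state is reached, then $n=0$, so no reset discarded anything. The simulation was faithful, and $\mathcal M$ halts.

Conversely, suppose that $\mathcal M$ halts after $N$ increments. Take $B_N$, make it blank, and add one ticket below each non-root element. From this state, with arbitrary values in the added registers, the faithful simulation can be carried out. It ends with $n=0$, in an unsafe state.

One may equally use $\upsilon$ as the guard of a last action that raises an error flag. ∎

### A.3 Results from Section 6

**Proof of Theorem 3.** Proposition 2 applies to the unsafe query $\neg I$, because $I$ is closed. It also applies to $\upsilon\wedge I$, because $\upsilon$ is harmless. Using the test of Line 3, compute numbers $n_1$ and $n_2$ that are not ranks for these two queries respectively. By (R1), all ranks are smaller.

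Let $J$ say that no run shorter than $n_1$ ends in a state violating $I$, and that no run shorter than $n_2$ ends in an unsafe state satisfying $I$. By Proposition 1(b), $J$ has the required form. It clearly holds in every state from which no run violates $I$ or reaches an unsafe state.

Conversely, suppose that a violation of $I$ is reachable from $A$. The length of a shortest such run is the rank of $A$, with all its elements as $U$, for the query $\neg I$. This length is below $n_1$, so $J$ fails in $A$. If no violation of $I$ is reachable but an unsafe state is, the same argument applies with $n_2$.

The set defined by $J$ is closed under transitions. Whether $\iota$ implies $J$ is decidable by Proposition 1(a). ∎

### A.4 Results from Section 7

**Proof of Corollary 1.** In a zero test, no old element is a counterexample, while some new element is. So $B_n$ satisfies $I$ and has at least $n$ counterexamples, none of them named.

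Conversely, take states satisfying $I$, and parameters, with unboundedly many counterexamples, none of them named. We may set all quantities to $0$. Since heights are bounded, these states contain elements $y$ with unboundedly many children that have a counterexample at or below them.

Given such a $y$, let $A$ be the subtree consisting of the named elements, $y$ and the ancestors of $y$. It has bounded size. It contains no counterexample, because the sort of $y$ lies strictly above the sort of $k$. For each of these children of $y$ outside $A$, choose a path from it down to a counterexample. The paths are pairwise disjoint and avoid $A$.

Up to isomorphism, there are finitely many possibilities for $A$ with its parameters, and finitely many extensions of $A$ by one such path. By the pigeonhole principle, there is one extension $A\le B$ such that every $B_n$ is isomorphic to a subtree of one of the given states.

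By heredity, $B_n\models I$ for all $n\ge0$. The guard holds in $A$ and fails in every $B_n$ with $n\ge1$. This is a zero test. ∎

**Proof of Corollary 2.** By structural induction, a linear aggregate at an old element has value $t^A+n\,(t^B-t^A)$ in $B_n$.

If $t^A\ne0$, this value cannot vanish for both $n=1$ and $n=2$. For $n=c$ it is congruent to $t^A$ modulo $c$. For a positive aggregate it does not decrease with $n$. So none of the three queries has a zero test.

The last claim is Theorem 1(b), with $I$ true and unsafe query $\alpha\wedge t\ne0$. ∎
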